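\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A note on the limits of line search for abstract descent algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun, Cheng and Jiang attached a line search to an abstract algorithm with sufficient decrease constant $\nu$ and relative error constant $\beta$. We ask how much any line search can gain in this framework. For $N\ge2$, let $c_N\in(0,1)$ solve $c^2+c^{2N-2}=1$. When $\nu/\beta<c_N$, we construct convex functions on $\R^N$ with Lipschitz gradient, and discontinuous basic algorithms, for which no sequence of real step sizes improves the order of the Kurdyka-{\L}ojasiewicz rate. This holds for each exponent in $(1/2,1)$, and also for the complexity $\kappa\ln(1/\varepsilon)$ on quadratics with condition number $\kappa$. Since $c_N\to1$, every pair $\nu<\beta$ is covered in a fixed dimension. The constant $c_N$ is sharp for quadratics whose largest eigenvalue $L$ is small: if $\nu/(\beta+L)>c_N$, a nonmonotone step rule that knows the Hessian needs only $O(\kappa^{(N-2)/(N-1)}\ln\kappa\,\ln(1/\varepsilon))$ iterations, whatever the basic algorithm is. The lower bound is applied to iterative hard thresholding with inexact gradients.
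\end{abstract}

\end{frontmatter}

\section{Introduction}
Once a descent algorithm has produced a step, it costs little to try a longer step on the same line. For the exact gradient method, the choice of step lengths alone can change the order of the complexity. It is natural to ask whether this remains possible when all we know about the algorithm is that it obeys the two standard axioms of the Kurdyka-{\L}ojasiewicz (KL) theory \cite{ABS}.

Consider the problem $\min_{x\in\R^N}\Phi(x)$ with $N\ge2$. Following Sun, Cheng and Jiang \cite{SCJ}, we use the name \emph{Algorithm B} for a map $x\mapsto y$ which has the following properties at every $x$, with constants $\nu,\beta>0$.\footnote{In \cite{SCJ}, \textbf{A.1} is printed with a plus sign, but it is used with the minus sign written here.}

\textbf{A.1} $\Phi(y)\le\Phi(x)-\nu\|y-x\|^2$.

\textbf{A.2} $\dist(0,\partial\Phi(y))\le\beta\|y-x\|$.

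\noindent Here $\|\cdot\|$ is the Euclidean norm and $\partial$ is the limiting subdifferential. The method of \cite{SCJ} is Algorithm 1 with $\eta_k$ chosen by a truncated Armijo search; related searches appear in \cite{FM,AFV}. It is shown in \cite{SCJ} that bounded iterates converge if $\Phi$ is a KL function with Lipschitz gradient, and a speed-up is reported numerically.

\begin{algorithm}
\caption{Algorithm B with an arbitrary line search}
\begin{algorithmic}
\REQUIRE a starting point $x^0$
\FOR{$k=0,1,2,\ldots$}
\STATE Apply Algorithm B at $x^k$, call the result $y^k$, and put $d^k=y^k-x^k$
\STATE Choose any $\eta_k\in\R$ and put $x^{k+1}=x^k+(1+\eta_k)d^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We put no restriction on the numbers $\eta_k$. They may be negative or unbounded, they may increase $\Phi$, and they may be planned with full knowledge of $\Phi$ and of Algorithm B. The search is called \emph{monotone} if $\Phi(x^{k+1})\le\Phi(x^k)$ for all $k$, as is the case in \cite{SCJ}.

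With exact gradients this freedom is powerful. On a quadratic, the reciprocals of the eigenvalues give the minimizer in $N$ steps, and Chebyshev steps give the order $\sqrt\kappa$ in every dimension \cite{Young}. Silver steps accelerate the gradient method on smooth convex problems \cite{AP}. They are nearly optimal among predetermined schedules \cite{LY}, and adaptive steps are faster still \cite{Adaptive}. Under fourth-order growth, adaptive steps turn the sublinear KL rate into a nearly linear one \cite{DDJ}. For gradients with relative errors, tight worst cases are known for particular rules, namely exact line search \cite{KGT} and a single step of prescribed size \cite{VG,Zhao}. The closest lower bound that we know is due to Knyazev and Lashuk \cite{KLa}, who showed that a variable preconditioner can make conjugate gradients as slow as steepest descent. Their directions are constrained in the energy inner product, and the number of iterations is limited by the dimension. We know of no earlier bound under \textbf{A.1} and \textbf{A.2} that covers all step sizes and all iterations in a fixed dimension.

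In this note we give such a bound. It is governed by the root $c_N\in(0,1)$ of
\begin{equation}\label{cN}
c^2+c^{2N-2}=1 .
\end{equation}
One has $c_2^2=1/2$, $c_3^2=(\sqrt5-1)/2$, and $1-c_N^2\sim(\ln N)/N$. If $\nu/\beta<c_N$, there are convex problems and basic algorithms on which no line search improves the order of the rate that Algorithm B has by itself (Theorem \ref{lower}). If $\Phi$ is a positive definite quadratic with largest eigenvalue $L$ and $\nu/(\beta+L)>c_N$, then suitable steps lower the power of $\kappa$ in the complexity for every Algorithm B (Corollary \ref{sharp}). Thus $c_N$ is the exact threshold on quadratics as $L/\beta\to0$. For monotone searches the lower bound holds for all $\nu<\beta$ and $N\ge2$ (Proposition \ref{mono}). Our slow algorithms are built for the purpose and are discontinuous. Our fast rule uses the eigenvectors of the Hessian, and its role is to prove sharpness.

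Section 2 contains the tools. Section 3 gives the lower and upper bounds. Section 4 treats $\ell_0$ regularized least squares, and Section 5 closes the note.

\section{Preliminaries}
We write $e_i$ for the coordinate vectors and set $\sgn0=1$. A \emph{quadratic} is a function $\Phi(x)=\frac12\ip{x}{Qx}$ with $Q$ symmetric positive definite. Its eigenvalues are $L=\mu_1\ge\dots\ge\mu_N$, and its condition number is $\kappa=\mu_1/\mu_N$.

\begin{definition}
A differentiable function $\Phi$ has \emph{KL exponent} $\theta$ at a minimizer $\bar x$ if $(\Phi(x)-\Phi(\bar x))^\theta\le C\|\nabla\Phi(x)\|$ for some $C$ and all $x$ near $\bar x$.
\end{definition}

\begin{definition}
Let $0<c<1$ and $g=\nabla\Phi(x)\ne0$. A unit vector $w$ is a \emph{$c$-direction} at $x$ if $-\ip{w}{g}\ge c\|g\|$.
\end{definition}

For a small Lipschitz constant, the two axioms amount to an angle condition.

\begin{lemma}\label{angle}
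Let $\Phi$ be convex with $L$-Lipschitz gradient, and let $g=\nabla\Phi(x)\neq0$.
\begin{enumerate}
\item[(a)] If $y=x+d$ satisfies \textbf{A.1} and \textbf{A.2}, then $d\ne0$ and $d/\|d\|$ is a $\nu/(\beta+L)$-direction.
\item[(b)] If $w$ is a $c$-direction and $L\le(c\beta-\nu)/2$, then $y=x+\|g\|w/(\beta-L)$ satisfies \textbf{A.1} and \textbf{A.2}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Convexity and \textbf{A.1} give $-\ip{d}{g}\ge\Phi(x)-\Phi(y)\ge\nu\|d\|^2$, and \textbf{A.2} gives $\|g\|\le(\beta+L)\|d\|$.

(b) Put $d=y-x$. Then $\|\nabla\Phi(y)\|\le\|g\|+L\|d\|=\beta\|d\|$, and
\[
\Phi(x)-\Phi(y)\ge c\|g\|\|d\|-\tfrac L2\|d\|^2=\big(c(\beta-L)-\tfrac L2\big)\|d\|^2\ge\nu\|d\|^2.\qedhere
\]
\end{proof}

Our slow directions are projections of the gradient onto hyperplanes.

\begin{lemma}\label{proj}
Let $0<c<1$ and $\delta=\sqrt{1-c^2}$. Let $g=\nabla\Phi(x)$ and $p$ be nonzero vectors with
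\begin{equation}\label{orth}
|\ip{p}{g}|\le\delta\|p\|\|g\|,
\end{equation}
and let $\tilde g$ be the orthogonal projection of $g$ onto $p^\perp$. Then
\begin{equation}\label{gt}
\|\tilde g-g\|\le\delta\|g\|,\qquad\ip{\tilde g}{g}=\|\tilde g\|^2,\qquad c\|g\|\le\|\tilde g\|\le\|g\|,
\end{equation}
so $-\tilde g/\|\tilde g\|$ is a $c$-direction. If $V$ is a norm with $\ip{p}{z}\le V(z)$ for all $z$, then $V(x+t\tilde g)\ge\ip{p}{x}$ for all $t\in\R$.
\end{lemma}
\begin{proof}
We have $\|\tilde g-g\|=|\ip{p}{g}|/\|p\|$ and $\tilde g\perp g-\tilde g$, which give \eqref{gt}. Moreover $V(x+t\tilde g)\ge\ip{p}{x+t\tilde g}=\ip{p}{x}$.
\end{proof}

We also use the following \emph{sign rule}. Given reals $t_1,\dots,t_j$ and a prescribed sign for $t_j$, the other signs can be chosen so that $|\sum_i\pm t_i|\le\max_i|t_i|$. To see this, add the terms from $i=j-1$ down to $1$, and give each one the sign opposite to that of the current sum.

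\section{Complexity analysis}
The first lemma builds a norm which can hardly decrease anywhere on the search line. The use of a norm to certify a rate is borrowed from switched linear systems \cite{Bar}. Widely separated eigenvalues were used in \cite{GBR} to obtain long gradient paths.

\begin{lemma}\label{norm}
Let $0<c<c_N$. There exist a norm $V$ on $\R^N$ with $V(x)\ge|x_N|$ and a number $q\in(0,1)$, both depending only on $N$ and $c$, such that the following holds with $K=2q^{1-N}$. Let $L>0$, let $\psi:\R\to\R$ be differentiable, and let
\begin{equation}\label{hard}
\Phi(x)=\frac12\sum_{i=1}^{N-1}\mu_ix_i^2+\psi(x_N),\qquad\mu_i=Lq^{i-1}.
\end{equation}
At every $x$ with $g=\nabla\Phi(x)\ne0$ there is a vector $\tilde g$ satisfying \eqref{gt} and
\begin{equation}\label{key}
V(x+t\tilde g)\ge V(x)-\frac KL|\psi'(x_N)|\qquad\text{for all }t\in\R .
\end{equation}
\end{lemma}
\begin{proof}
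Put $n=N-1$ and $\delta=\sqrt{1-c^2}$. The hypothesis $c<c_N$ means $c^n<\delta$, so we can fix $\rho\in(c,1)$ with $\rho^n\le\delta$. Define
\[
a_j=\sqrt{1-\rho^2}\,\rho^{j-N}\quad(j\le n),\qquad a_N=1 .
\]
Then $\sum_{i=j}^Na_i^2=\rho^{2(j-N)}$ for every $j$. Choose $\gamma\in(0,1]$ with $(1+2\gamma)\sqrt{1-\rho^2}\le\delta$. This gives
\begin{equation}\label{weights}
(1+2\gamma)a_j\le\delta\Big(\sum_{i=j}^Na_i^2\Big)^{1/2}\qquad(j\le n).
\end{equation}
Since $a_N=\rho^n\|a\|\le\delta\|a\|$, we also have
\begin{equation}\label{spread}
\max_{i\le N}a_i\le\delta\|a\| .
\end{equation}
Set $D=(1+1/\gamma)^n$ and $q=\gamma/(2D)$, and define
\[
W_j(x)=\gamma a_j|x_j|+\sum_{i=j}^na_i|x_i|,\qquad W=\max_{1\le j\le n}W_j,\qquad V(x)=W(x)+|x_N| .
\]
Since $W(x)\ge\sum_{i\le n}a_i|x_i|$, the function $V$ is a norm. Fix $x$. In each of two cases we find a vector $p$ to which Lemma \ref{proj} applies.

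\emph{Case 1: $|\psi'(x_N)|\le q\mu_nW(x)$.} Take $j$ with $W(x)=W_j(x)$. Write $\xi_i=a_i|x_i|$ and $S_l=\gamma\xi_j+\sum_{i=j}^l\xi_i$. For $j<l\le n$, the inequality $W_j(x)\ge W_l(x)$ says that $S_{l-1}\ge\gamma\xi_l$. Hence $S_l\le(1+1/\gamma)S_{l-1}$, and so
\[
W(x)=S_n\le(1+1/\gamma)^{n-j}(1+\gamma)\xi_j\le D\xi_j .
\]
Let $p_i=0$ for $i<j$, let $p_j=(1+\gamma)a_j\sgn x_j$, and let $p_i=a_i\sgn x_i$ for $j<i\le N$. Then $\ip{p}{z}\le W_j(z)+|z_N|\le V(z)$ for all $z$, and $\ip{p}{x}=V(x)$. Furthermore,
\[
|\ip{p}{g}|\le(1+\gamma)\mu_j\xi_j+q\mu_j\sum_{i=j+1}^n\xi_i+q\mu_nW(x)
\le(1+\gamma+2qD)\mu_j\xi_j=(1+2\gamma)a_j|g_j| .
\]
By \eqref{weights} this implies \eqref{orth}. Lemma \ref{proj} gives $V(x+t\tilde g)\ge V(x)$ for all $t$.

\emph{Case 2: $|\psi'(x_N)|>q\mu_nW(x)$.} Let $p_N=\sgn x_N$. By the sign rule we can choose $p_i=\pm a_i$ for $i\le n$ so that $|\ip{p}{g}|\le\max_ia_i|g_i|$. Since $\|p\|=\|a\|$, inequality \eqref{spread} gives \eqref{orth}. Again $\ip{p}{z}\le V(z)$ for all $z$. Lemma \ref{proj} and $q\mu_n=Lq^{N-1}$ now give
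\[
V(x+t\tilde g)\ge\ip{p}{x}\ge|x_N|-W(x)=V(x)-2W(x)\ge V(x)-\frac KL|\psi'(x_N)| .\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{lower}
Assume that $\nu/\beta<c_N$. There are constants $K,C$ depending only on $N$ and $\nu/\beta$, and a number $L_0>0$, such that the following holds for every $L\in(0,L_0]$.
\begin{enumerate}
\item[(a)] For every $\kappa\ge2K$ there are a quadratic on $\R^N$ with largest eigenvalue $L$ and condition number $\kappa$, and an Algorithm B, such that for every $x^0$, all real $\eta_0,\eta_1,\dots$ and all $k$,
\[
\|x^k\|\ge C^{-1}(1-K/\kappa)^k\|x^0\| .
\]
For $x^0=e_N$, the inequality $\Phi(x^k)\le\varepsilon\Phi(x^0)$ forces $k\ge\frac{\kappa}{4K}\ln\frac1{C^2\varepsilon}$.
\item[(b)] For every $\theta\in(1/2,1)$ there are a coercive convex function $\Phi$ on $\R^N$ with $L$-Lipschitz gradient, unique minimizer $0$ and KL exponent $\theta$, and an Algorithm B, with the following property. For every $x^0\ne0$ there is $k_0>0$ such that for all real $\eta_0,\eta_1,\dots$ and all $k$,
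\[
\|x^k\|\ge C^{-1}(k+k_0)^{-\frac{1-\theta}{2\theta-1}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $c=(\nu/\beta+c_N)/2$ and $L_0=(c\beta-\nu)/2$. Take $V,q,K$ from Lemma \ref{norm}. In both parts $\Phi$ is given by \eqref{hard}, where $\psi$ is convex and $\psi'$ is $L$-Lipschitz and vanishes only at $0$. Algorithm B fixes $0$. At $x\neq0$ it takes the step of Lemma \ref{angle}(b) with $w=-\tilde g/\|\tilde g\|$. So it satisfies \textbf{A.1} and \textbf{A.2}, and whatever $\eta_k$ is, \eqref{key} gives
\begin{equation}\label{rec}
V(x^{k+1})\ge V(x^k)-\frac KL|\psi'(x^k_N)| .
\end{equation}

(a) Take $\psi(t)=Lt^2/(2\kappa)$. Since $\kappa\ge2K$, the smallest eigenvalue of $\Phi$ is $L/\kappa$. As $|x_N|\le V(x)$, inequality \eqref{rec} gives $V(x^{k+1})\ge(1-K/\kappa)V(x^k)$. The first claim follows from the equivalence of norms. If $x^0=e_N$, then
\[
\Phi(x^k)\ge\frac L{2\kappa}\|x^k\|^2\ge C^{-2}(1-K/\kappa)^{2k}\Phi(x^0)\ge C^{-2}e^{-4Kk/\kappa}\Phi(x^0).
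\]

(b) Put $s=1/(1-\theta)>2$. Let $\psi$ be the even function with $\psi(0)=0$ and
\[
\psi'(t)=\frac L{2Ks}\min\{t,1\}^{s-1}\qquad(t\ge0).
\]
Near the origin $\Phi$ is at most a constant times $\|\nabla\Phi\|^2+\|\nabla\Phi\|^{s/(s-1)}$. Since $s/(s-1)=1/\theta<2$, it has KL exponent $\theta$. Write $V_k=V(x^k)$ and $z_k=\min\{V_k,1\}^{s-2}$. By \eqref{rec}, $V_{k+1}\ge V_k(1-z_k/(2s))>0$. Bernoulli's inequality gives $(1-z_k/(2s))^{-s}\le(1-z_k/2)^{-1}\le1+z_k$. Hence
\[
V_{k+1}^{2-s}\le V_k^{2-s}(1+z_k)\le V_k^{2-s}+1 .
\]
Therefore $V_k\ge(k+V_0^{2-s})^{-1/(s-2)}$, and $1/(s-2)=(1-\theta)/(2\theta-1)$.
\end{proof}

\begin{remark}
Both orders are reached with no search at all. On a quadratic, \textbf{A.1} and \textbf{A.2} give $2\mu_N\Phi(y)\le(\beta^2/\nu)(\Phi(x)-\Phi(y))$. So for fixed $\nu,\beta,L$, Algorithm B alone needs $O(\kappa\ln(1/\varepsilon))$ iterations. In (b), the order $k^{-(1-\theta)/(2\theta-1)}$ is the standard KL rate under \textbf{A.1} and \textbf{A.2} \cite{AB,FGP}.
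\end{remark}

For monotone searches the dimension plays no role.

\begin{proposition}\label{mono}
If only monotone searches are admitted, Theorem \ref{lower} holds for all $N\ge2$ and all $\nu<\beta$.
\end{proposition}
\begin{proof}
Take $c=(1+\nu/\beta)/2$ and repeat the construction of Lemma \ref{norm} with any $\rho\in(c,1)$. Case 1 does not use \eqref{spread} and is unchanged. In Case 2 we have $\|g\|\le L\sum_{i<N}|x_i|+|\psi'(x_N)|\le C_1|\psi'(x_N)|$, where $C_1$ depends only on $N$ and $c$. Rotate $-g/\|g\|$ towards the nearer of $\pm e_1$ through the angle $\arccos c$, stopping if that vector is reached. This gives a $c$-direction $w$ with $|w_1|\ge\delta$. For convex $\psi$,
\[
\Phi(x+tw)\ge\Phi(x)-|t|\|g\|+\tfrac12L\delta^2t^2 .
\]
A monotone step therefore has $|t|\le2C_1|\psi'(x_N)|/(L\delta^2)$. By the triangle inequality, \eqref{rec} holds with a larger $K$. The rest of the proof of Theorem \ref{lower} applies without change.
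\end{proof}

We turn to the sharpness of $c_N$. A long step disturbs the coordinates with large eigenvalues. While short steps repair them, Algorithm B can push the other coordinates back. The next lemma bounds this drift independently of the eigenvalues.

\begin{lemma}\label{drift}
Let $Q_1=\diag(\mu_1,\dots,\mu_m)$ with $\mu_1\ge\dots\ge\mu_m>0$, and let $0<r<1$. Let $(u(t),v(t))\in\R^m\times\R^{N-m}$, $0\le t\le T$, be a polygonal path with unit speed. Suppose that $u(t)\ne0$ and that
\begin{equation}\label{cone}
-\ip{\dot u}{Q_1u}\ge r\|Q_1u\|
\end{equation}
away from the vertices. Then $\int_0^T\|\dot v\|\,dt\le\sqrt{r^{-2m}-1}\,\|u(0)\|$.
\end{lemma}
\begin{proof}
Put $b_j^2=(r^{-2}-1)r^{-2(m-j)}$, so that $1+\sum_{i>j}b_i^2=r^{-2(m-j)}$ for $0\le j\le m$. Define
\[
P=\Big\{p\in\R^m:\ \sum_{i=1}^j\frac{\mu_j}{\mu_i}p_i^2\le b_j^2\ \text{ for }j=1,\dots,m\Big\},\qquad U(u)=\max_{p\in P}\ip{p}{u}.
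\]
Every $p\in P$ has $p_j^2\le b_j^2$ for all $j$. Hence $0\le U(u)\le\sqrt{r^{-2m}-1}\,\|u\|$.

Let $u\ne0$ and let $p$ attain the maximum. Write $p^{(j)}=(p_1,\dots,p_j,0,\dots,0)$. The origin is strictly feasible, so the Karush-Kuhn-Tucker conditions hold. They give
\[
Q_1u=\sum_{j\text{ active}}t_jp^{(j)},\qquad t_j\ge0 .
\]
If $j$ is active, then $\|p^{(j)}\|^2\ge b_j^2$, because $\mu_j\le\mu_i$ for $i\le j$. It follows that
\[
1+\|p\|^2\le\|p^{(j)}\|^2+r^{-2(m-j)}=\|p^{(j)}\|^2+\frac{r^2}{1-r^2}b_j^2\le\frac{\|p^{(j)}\|^2}{1-r^2}.
\]
Together with $\sum_jt_j\|p^{(j)}\|\ge\|Q_1u\|$, this yields
\begin{equation}\label{dual}
\ip{p}{Q_1u}=\sum_jt_j\|p^{(j)}\|^2\ge\sqrt{1-r^2}\,\sqrt{1+\|p\|^2}\,\|Q_1u\| .
\end{equation}

The function $t\mapsto U(u(t))$ is Lipschitz. Take a time $t$ at which it and the path are differentiable, and a maximizer $p$ for $u(t)$. The function $U(u(\cdot))-\ip{p}{u(\cdot)}$ has a minimum at $t$, so $\frac d{dt}U(u(t))=\ip{p}{\dot u}$. We now compare three vectors in $\R^{m+1}$. By \eqref{dual}, the angle between $(p,1)$ and $(Q_1u,0)$ is at most $\pi/2-\arccos r$. By \eqref{cone}, the angle between $(Q_1u,0)$ and the unit vector $(-\dot u,-\|\dot v\|)$ is at most $\arccos r$. So the angle between the first and the last vector is at most $\pi/2$, which means
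\[
\frac d{dt}U(u(t))+\|\dot v\|\le0 .
\]
Integration gives $\int_0^T\|\dot v\|\,dt\le U(u(0))$.
\end{proof}

The rule below alternates one long step with many short ones, a pattern known for exact gradients \cite{DDJ,BSLS}. Here the long step is postponed until the direction on offer passes a test.

\begin{theorem}[Upper bound]\label{upper}
Let $c_N<c<1$, and let $\Phi$ be a quadratic on $\R^N$ with condition number $\kappa$. Consider $x^{k+1}=x^k+t_kw^k$, where $w^k$ is an arbitrary $c$-direction at $x^k$ and the process stops if $x^k=0$. There is a rule for choosing $t_k>0$ from $Q$, $c$, $\nabla\Phi(x^k)$ and $w^k$ such that, for every $x^0$ and $\varepsilon\in(0,1)$, we have $\Phi(x^k)\le\varepsilon\Phi(x^0)$ for some
\begin{equation}\label{count}
k\le C\kappa^{\frac{N-2}{N-1}}\ln(2\kappa)\ln(2/\varepsilon).
\end{equation}
The constant $C$ depends only on $N$ and $c$.
\end{theorem}
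\begin{proof}
Put
\[
\rho=\frac{c+c_N}2,\qquad\gamma=\frac{c-\rho}3,\qquad\Gamma=\sqrt{\rho^{-2(N-1)}-1},\qquad\sigma=\frac{\rho-\Gamma\sqrt{1-\rho^2}}8 .
\]
The inequality $\sigma>0$ is equivalent to $\rho^2+\rho^{2N-2}>1$, which holds because $\rho>c_N$.

Use an orthonormal eigenbasis of $Q$. Choose $m\le N-1$ with $\chi:=\mu_{m+1}/\mu_m\le\kappa^{-1/(N-1)}$. Split $x=(u,v)$, $w=(w_u,w_v)$ and $g=\nabla\Phi(x)=(g_u,g_v)$ after coordinate $m$. Accordingly, write $Q=\diag(Q_1,Q_2)$ and $\Phi(x)=f_1(u)+f_2(v)$. The two blocks have condition numbers $\kappa_1,\kappa_2$ with
\[
\kappa_1\kappa_2=\chi\kappa\le\kappa^{\frac{N-2}{N-1}} .
\]
There is $\kappa_0=\kappa_0(N,c)$ such that $\kappa\ge\kappa_0$ implies
\begin{equation}\label{gap}
\frac\chi{\rho\sigma}\le1,\qquad\frac{\Gamma\chi}{\rho\sigma}\le2\sigma,\qquad\frac{2\chi}{\sigma\gamma^N}\le2\sigma .
\end{equation}
If $\kappa<\kappa_0$, exact minimization on each line multiplies $\Phi$ by at most $1-c^2/\kappa_0$, which gives \eqref{count}. So assume \eqref{gap}. Call an iterate \emph{ready} if $-\ip{w_v}{g_v}\ge\rho\|g\|$. The rule is
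\[
t=\begin{cases}\sigma\|g_v\|/\mu_{m+1}&\text{if the iterate is ready (long step)},\\
\gamma\|g_u\|/\mu_1&\text{otherwise (short step)}.\end{cases}
\]

\emph{Short steps.} At an iterate which is not ready,
\begin{equation}\label{notready}
\|g_u\|\ge-\ip{w_u}{g_u}\ge(c-\rho)\|g\|=3\gamma\|g\| .
\end{equation}
A short step does not increase $\Phi$, since $t\le2c\|g\|/\mu_1$. By \eqref{notready} and $\|g_u\|^2\ge2\mu_mf_1(u)$, it also satisfies
\begin{equation}\label{short}
f_1(u+tw_u)\le f_1(u)-\frac{5\gamma^2}{2\mu_1}\|g_u\|^2\le\Big(1-\frac{\gamma^2}{\kappa_1}\Big)f_1(u).
\end{equation}
Along the step, the current value $\hat g$ of $Q_1u$ obeys $\|\hat g-g_u\|\le\gamma\|g_u\|$, and in particular $\hat g\ne0$. If $0<r<1$ and $-\ip{w_u}{g_u}\ge(r+2\gamma)\|g_u\|$, then
\[
-\ip{w_u}{\hat g}\ge(r+\gamma)\|g_u\|\ge r\|\hat g\| .
\]
By \eqref{notready}, every short step therefore satisfies \eqref{cone} with $r=\gamma$. A short step that starts with $\|g_v\|\le\gamma\|g_u\|$ satisfies \eqref{cone} even with $r=\rho$, because then $-\ip{w_u}{g_u}\ge c\|g\|-\|g_v\|\ge(\rho+2\gamma)\|g_u\|$.

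\emph{One cycle.} A cycle consists of a long step from a ready iterate $(u,v)$ and the short steps up to the next ready iterate. Let $G=\|g_v\|>0$ at the start, and let $\ell=\sigma G/\mu_{m+1}$ be the length of the long step. Readiness gives $\|w_v\|\ge\rho$ and $\|g\|\le G/\rho$. Thus $\|w_u\|\le\sqrt{1-\rho^2}$ and $\|u\|\le G/(\rho\mu_m)$. After the long step, the first block $u^+$ satisfies
\begin{equation}\label{uplus}
\|u^+\|\le\Big(\sqrt{1-\rho^2}+\frac\chi{\rho\sigma}\Big)\ell\le2\ell .
\end{equation}
Divide the following short steps into two groups, either of which may be empty. The second group begins at the first of these steps that starts with $\|g_v\|>\gamma\|g_u\|$.

Lemma \ref{drift} with $r=\rho$, together with \eqref{uplus} and \eqref{gap}, shows that the first group moves $v$ by at most
\[
\Gamma\|u^+\|\le(\rho-8\sigma+2\sigma)\ell=(\rho-6\sigma)\ell .
\]
When the second group begins, $v$ has thus moved by at most $2\ell$ in this cycle. At that moment $\|g_v\|\le(1+2\sigma)G\le2G$, so the first block has norm at most $2G/(\gamma\mu_m)=2\chi\ell/(\sigma\gamma)$. Lemma \ref{drift} with $r=\gamma$ shows that the second group moves $v$ by at most $2\chi\ell/(\sigma\gamma^N)\le2\sigma\ell$.

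These bounds hold for every finite initial part of the cycle. So at every iterate after the long step, including the one that ends the cycle, the second block has the form
\[
\hat v=v+\ell w_v+e,\qquad\|e\|\le(\rho-4\sigma)\ell ,
\]
where $w$ is the direction of the long step. In particular $\|\hat v-v\|\le2\ell$ and $\|Q_2\hat v\|\ge(1-2\sigma)G\ge G/2$. Using readiness and $G^2\ge2\mu_Nf_2(v)$, we get
\begin{equation}\label{long}
f_2(\hat v)\le f_2(v)-\rho G\ell+(\rho-4\sigma)G\ell+2\mu_{m+1}\ell^2=f_2(v)-2\sigma G\ell\le\Big(1-\frac{4\sigma^2}{\kappa_2}\Big)f_2(v).
\end{equation}
By \eqref{uplus}, $f_1(u^+)\le2\mu_1G^2/\mu_N^2$. At every iterate of the cycle which is not ready, \eqref{notready} gives $\|g_u\|\ge\gamma G$, so $f_1\ge\gamma^2G^2/(2\mu_1)$. By \eqref{short}, the cycle ends after at most $1+\gamma^{-2}\kappa_1\ln(4\kappa^2/\gamma^2)$ short steps.

\emph{Counting.} If none of $x^0,\dots,x^k$ is ready, then \eqref{notready} and \eqref{short} give
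\[
\Phi(x^k)\le\frac{\|\nabla\Phi(x^k)\|^2}{2\mu_N}\le\frac\kappa{\gamma^2}f_1(u^k)\le\frac\kappa{\gamma^2}\Big(1-\frac{\gamma^2}{\kappa_1}\Big)^k\Phi(x^0).
\]
So within $O(\kappa_1\ln(2\kappa/\varepsilon))$ steps we reach either the required accuracy or a ready iterate with $\Phi\le\Phi(x^0)$. At every ready iterate,
\[
f_1\le\frac{\|g_v\|^2}{2\rho^2\mu_m}\le\frac{f_2}{\rho^2},
\]
so $\Phi\le(1+\rho^{-2})f_2$ there. By \eqref{long}, $O(\kappa_2\ln(2/\varepsilon))$ cycles suffice. Each has $O(\kappa_1\ln(2\kappa))$ steps, and \eqref{count} follows.
\end{proof}

\begin{corollary}\label{sharp}
Let $\Phi$ be a quadratic on $\R^N$ with largest eigenvalue $L$, and assume that $\nu/(\beta+L)>c_N$. For every Algorithm B, the numbers $\eta_k$ can be chosen so that Algorithm 1 has the complexity \eqref{count}, with $C$ depending only on $N$ and $\nu/(\beta+L)$. Consequently $c_N$ cannot be replaced by a larger number in Theorem \ref{lower}(a), nor by a smaller one here.
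\end{corollary}
\begin{proof}
Fix $c\in(c_N,1)$ with $c\le\nu/(\beta+L)$. By Lemma \ref{angle}(a), Theorem \ref{upper} applies with $w^k=d^k/\|d^k\|$ and $1+\eta_k=t_k/\|d^k\|$. For a fixed small $\varepsilon$ the bound \eqref{count} is $o(\kappa)$, whereas the bound in Theorem \ref{lower}(a) has order $\kappa$. Since $\nu/(\beta+L)\to\nu/\beta$ as $L\to0$, the last assertion follows.
\end{proof}

By Proposition \ref{mono}, this gain is in general out of reach of monotone searches when $\nu<\beta$. For $N\ge3$, some power of $\kappa$ is still needed just above the threshold.

\begin{proposition}\label{power}
Assume that $(\nu/\beta)^2<1-1/N$. There is $C>0$ such that, for all small $L$ and all large $\kappa$, there are a quadratic on $\R^N$ with largest eigenvalue $L$ and condition number $\kappa$, and an Algorithm B, for which every run of Algorithm 1 satisfies
\[
\|x^k\|_1\ge\big(1-C\kappa^{-1/(N-1)}\big)^k\|x^0\|_1 .
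\]
\end{proposition}
\begin{proof}
Choose $c\in(\nu/\beta,1)$ such that $\delta=\sqrt{1-c^2}>N^{-1/2}$, and $\gamma\in(0,N^{-1/2}]$ such that $1+N\gamma\le\delta\sqrt N$. Put $q=\kappa^{-1/(N-1)}$ and $Q=L\diag(1,q,\dots,q^{N-1})$. Given $x\ne0$ and $g=Qx$, let $j$ be the largest index with $|g_j|\ge\gamma\|g\|$. Then $|x_i|\le q|x_j|/\gamma$ for $i<j$. Let $p_i=\sgn x_i$ for $i\ge j$. By the sign rule, choose $p_i=\pm1$ for $i<j$ so that $|\sum_{i\le j}p_ig_i|\le\|g\|$. Then
\[
|\ip{p}{g}|\le(1+N\gamma)\|g\|\le\delta\|p\|\|g\|,\qquad\ip{p}{x}\ge(1-2Nq/\gamma)\|x\|_1 .
\]
Apply Lemma \ref{proj} with $V=\|\cdot\|_1$, and define Algorithm B by Lemma \ref{angle}(b).
\end{proof}

\begin{remark}
Starting from $x^0=e_N$ turns Proposition \ref{power} into a bound on function values, as in Theorem \ref{lower}(a). For small $L/\beta$ we obtain the following worst cases on quadratics. If $N=2$, the dependence on $\kappa$ drops from $\kappa$ to at most $\ln\kappa$ as $(\nu/\beta)^2$ crosses $1/2$. If $N=3$, the best exponent of $\kappa$ is $1$ for $(\nu/\beta)^2<(\sqrt5-1)/2$, and it is exactly $1/2$ for $(\sqrt5-1)/2<(\nu/\beta)^2<2/3$.
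\end{remark}

\section{Application}
The example in \cite{SCJ} is iterative hard thresholding (IHT) for
\[
\Phi^0(x)=f(x)+\lambda\|x\|_0,\qquad f(x)=\tfrac12\|b-Ax\|^2 .
\]
We allow a relative error in the gradient:
\begin{equation}\label{iht}
y=\mathrm H_{\lambda/h}\Big(x-\frac1h\tilde g(x)\Big),\qquad\|\tilde g(x)-\nabla f(x)\|\le\delta\|\nabla f(x)\| .
\end{equation}
Here $h>\|A\|_2^2$, and $\mathrm H_{\lambda/h}$ sets to zero the entries of modulus less than $\sqrt{2\lambda/h}$. An arbitrarily small $\delta$ can limit the gain of every line search to a factor independent of $\kappa$.

\begin{corollary}\label{app}
Let $0<\delta<1$, and let $N$ satisfy $(1-\delta^2)^{N-1}<\delta^2$. There is $C=C(N,\delta)$ with the following property. For all $\lambda>0$, $h>1$ and $\kappa\ge2C$, there are a matrix $A\in\R^{N\times N}$ with $\|A\|_2=1$ and $A^\top A$ of condition number $\kappa$, a vector $b$, and a map $\tilde g$ as in \eqref{iht}, such that:
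\begin{enumerate}
\item[(a)] the map \eqref{iht} satisfies \textbf{A.1} and \textbf{A.2} for $\Phi^0$ with $\nu=h/2$ and $\beta=1+2h/\sqrt{1-\delta^2}$;
\item[(b)] $\Phi^0$ has a unique global minimizer $x^*$, and every run of Algorithm 1 with this map satisfies
\[
\|x^k-x^*\|\ge C^{-1}(1-C/\kappa)^k\|x^0-x^*\|\qquad\text{for all }k.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The number $c=\sqrt{1-\delta^2}$ is less than $c_N$. Apply Lemma \ref{norm} with $L=1$ and $\psi(t)=t^2/(2\kappa)$, where $\kappa\ge2K$, and let $Q$ be the Hessian of \eqref{hard}. Put $A=Q^{1/2}$, $x^*=(R,\dots,R)$ and $b=Ax^*$. A point with a zero entry has $f\ge R^2/(2\kappa)$. For large $R$ this exceeds $\lambda N$, so $x^*$ is the unique global minimizer.

Let $z=x-x^*$ and $g=Qz=\nabla f(x)$. Let $\tilde g(x)$ be the vector that Lemma \ref{norm} gives at $z$, with $\tilde g(x^*)=0$. Put $\bar d=-\tilde g(x)/h$ and $d=y-x$. Fix $0<\omega\le1/\kappa$. We claim that for large $R$ and all $x$,
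\begin{equation}\label{pert}
\|d-\bar d\|\le\omega\|d\|,\qquad\lambda(\|y\|_0-\|x\|_0)\le\omega\|d\|^2 .
\end{equation}
If $\|z\|\le R/4$, then $\|\bar d\|\le R/4$, so all entries of $x$ and $x+\bar d$ are at least $R/2$. In this case $d=\bar d$ and $\|y\|_0=\|x\|_0$. If $\|z\|>R/4$, then $\|\bar d\|\ge cR/(4\kappa h)$, while the left sides of \eqref{pert} are at most $\sqrt{2\lambda N/h}$ and $\lambda N$. This proves the claim.

(a) By \eqref{gt}, $\ip{g}{\bar d}=-h\|\bar d\|^2$ and $\|g\|\le h\|\bar d\|/c$. With \eqref{pert} we obtain
\[
\Phi^0(y)-\Phi^0(x)\le\Big(-h(1-\omega)^2+\frac hc\,\omega(1+\omega)+\frac12+\omega\Big)\|d\|^2\le-\frac h2\|d\|^2
\]
for small $\omega$, because $h>1$. Every point is a local minimizer of $\|\cdot\|_0$, so $\nabla f(y)\in\partial\Phi^0(y)$. Finally, $\|\nabla f(y)\|\le\|g\|+\|d\|\le(1+2h/c)\|d\|$.

(b) Let $t\in\R$. If $V(td)\ge2V(z)$, then $V(z+td)\ge V(z)$. Otherwise \eqref{pert} gives $V(t(d-\bar d))\le C_1\omega V(z)$, where $C_1$ depends only on $V$. In both cases, by \eqref{key},
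\[
V(z+td)\ge\Big(1-\frac{K+C_1}\kappa\Big)V(z).
\]
Iterating and using the equivalence of norms completes the proof.
\end{proof}

On the same instance, exact IHT with $1+\eta_k=h/\mu_{k+1}$ for $k=0,\dots,N-1$ reaches $x^*$ in $N$ iterations from every point close enough to $x^*$. So the slowdown comes entirely from the relative error.

\section{Conclusion}
For every $\nu<\beta$ there is a fixed dimension in which no line search improves the order of the rates that \textbf{A.1} and \textbf{A.2} guarantee for Algorithm B alone. A proof of acceleration in all dimensions must therefore use more of the algorithm than these two axioms. On quadratics with small $L/\beta$, unrestricted searches lower the power of $\kappa$ when $\nu/\beta>c_N$ and cannot do so when $\nu/\beta<c_N$. We have not decided the range $\nu/(\beta+L)\le c_N\le\nu/\beta$, and we have not found the best exponent above the threshold in general. We also do not know whether an analogous lower bound holds for a continuous Algorithm B.

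\begin{thebibliography}{99}\small
\bibitem{SCJ} T. Sun, L. Cheng, H. Jiang, A note on the convergence of nonconvex line search, arXiv preprint, March 2016.
\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program. 137 (2013) 91--129.
\bibitem{FM} M. Fukushima, H. Mine, A generalized proximal point algorithm for certain non-convex minimization problems, Int. J. Systems Sci. 12 (1981) 989--1000.
\bibitem{AFV} F. J. Arag\'on Artacho, R. M. T. Fleming, P. T. Vuong, Accelerating the DC algorithm for smooth functions, Math. Program. 169 (2018) 95--118.
\bibitem{Young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953) 243--255.
\bibitem{AP} J. M. Altschuler, P. A. Parrilo, Stepsize hedging: an alternative mechanism for accelerating gradient descent, arXiv:2605.31386.
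\bibitem{LY} K. Liu, Y. Ye, Silver rate is (almost) optimal for gradient descent: the strongly convex case, arXiv:2609.26873.
\bibitem{Adaptive} Adaptive gradient descent breaks the silver rate, arXiv:2612.38130.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv preprint, 2024.
\bibitem{KGT} E. de Klerk, F. Glineur, A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185--1199.
\bibitem{VG} P. Vernimmen, F. Glineur, Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions, arXiv preprint, 2025.
\bibitem{Zhao} J. Zhao, A two-dimensional extremizer for relatively inexact gradient descent, arXiv:2610.00156.
\bibitem{KLa} A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007) 1267--1280.
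\bibitem{Bar} N. E. Barabanov, Lyapunov indicator of discrete inclusions I, Autom. Remote Control 49 (1988) 152--157.
\bibitem{GBR} C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. 22 (2021).
\bibitem{AB} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009) 5--16.
\bibitem{FGP} P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka-{\L}ojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165 (2015) 874--900.
\bibitem{BSLS} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, in: Conference on Learning Theory, 2022.
\end{thebibliography}

\end{document}
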